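\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bN}{\mathbb N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\da}{\downarrow}
\newcommand{\one}{\mathbf 1}
\newcommand{\avar}{\mathrm{AV@R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{{\rm(\alph{enumi})}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
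\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\LARGE\bf Robustness of law-invariant risk measures\\ without the $\Delta_2$-condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robustness of an empirical risk estimate depends on the weight $\psi$ that is put on errors in the tails. For Young functions with the $\Delta_2$-property, Kr\"atschmer, Schied, and Z\"ahle proved that a law-invariant convex risk measure is robust exactly when it is finite on the associated Orlicz space. We characterize robustness for every weight of at least linear growth, without assuming the $\Delta_2$-condition, convexity, or monotonicity of the weight. The criterion follows from an exact formula for the largest risk that arbitrarily small perturbations of a law can produce. Finiteness turns out to be equivalent to robustness at a single law, and also to robustness on a dense $G_\delta$-set of laws. We further determine when one risk measure is robust for all weights for which another one is.

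\medskip
\noindent{\bf JEL Classification} D81
\end{abstract}

\section{Introduction}

Consider a financial position with P\&L $X$ and a law-invariant convex risk measure $\rho$. The risk $\rho(X)$ is a function $\cR_\rho(\mu)$ of the law $\mu$ of $X$, and so it can be estimated by evaluating $\cR_\rho$ at the empirical distribution of a sample. Cont et al.\ \cite{Cont} drew attention to the conflict between coherence of $\rho$ and robustness of this estimator in the sense of Hampel \cite{Hampel}. In response, Kr\"atschmer, Schied, and Z\"ahle \cite{KSZ} studied $\psi$-robustness, where two laws count as close only if they also give nearly the same integral to a weight function $\psi$.

The main results of \cite{KSZ} concern weights $\psi(x)=\Psi(|x|)$ with a finite Young function $\Psi$. By \cite[Theorem 2.15]{KSZ}, all law-invariant convex risk measures on the Orlicz heart $H^\Psi$ are $\Psi$-robust if and only if $\Psi$ satisfies the $\Delta_2$-condition. Under this condition, \cite[Theorem 2.16]{KSZ} identifies three properties of an individual risk measure: robustness on all laws that integrate $\psi$, robustness on the compactly supported laws, and finiteness on $H^\Psi$.

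These results leave two questions open. First, which risk measures are robust when the $\Delta_2$-condition fails? Such weights are needed even for the entropic risk measure. Second, how can one tell from two risk measures that one of them is at least as robust as the other? The comparison in \cite[Corollary 2.18]{KSZ} requires a test against every $\Delta_2$-function, and it ignores all other weights.

Several later articles bear on the first question. Koch-Medina and Munari \cite{KM} describe robustness for power weights in terms of acceptance sets. In \cite{KSZ17}, general Orlicz hearts are treated by passing to a finer topology, generated by a sequence of weights. For a coherent risk measure, Delbaen \cite[Proposition 2]{Delbaen} shows that And\^o's compactness condition \cite{Ando} is sufficient for $\Psi$-weak continuity. Gao and Xanthos \cite[Lemma 2.4]{GX} prove that a real-valued law-invariant functional is $\Psi$-weakly continuous on the entire class $\{X:\bE[\Psi(|X|)]<\infty\}$ if and only if it is continuous there under dominated convergence. On solid vector spaces, the latter property has a dual description; see Owari \cite{Owari}. Without the $\Delta_2$-condition, however, this class is not a vector space, and a robust risk measure need not be finite on its linear span.

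In this article we answer both questions for all weights of at least linear growth. We compute the upper semicontinuous envelope of $\cR_\rho$ at every law, which decides robustness at that law. Except at laws on the border of integrability, the envelope has a dual representation whose penalty function arises from that of $\rho$ by subtracting an Orlicz norm and passing to a lower limit. Our main result, Theorem \ref{main}, says that $\cR_\rho$ is robust on the compactly supported laws exactly when this operation leaves the minimal penalty function unchanged. For Young weights, robustness then extends to the whole Orlicz heart. We also show that finiteness is equivalent to generic robustness, and that the three properties above, with finiteness required on all laws that integrate $\psi$, are pairwise distinct whenever the $\Delta_2$-condition fails. The second question is answered by a criterion on mixtures of gross errors. For coherent risk measures it reduces to one inequality.

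Section \ref{results} contains the statements and some examples. In Section \ref{general} we prove a pointwise Hampel-type theorem and construct weights adapted to a given risk measure. The main proofs follow in Section \ref{proofs}, and elementary facts on risk functionals are collected in the appendix.

\section{Statement of main results}\label{results}

\subsection{Setup}

We work on an atomless probability space $(\Omega,\mathcal F,\bP)$. Throughout, $\rho:L^\infty\to\bR$ is a law-invariant convex risk measure. That is, $\rho$ is convex and decreasing, $\rho(X+m)=\rho(X)-m$ for $m\in\bR$, and $\rho(X)=\cR_\rho(\bP\circ X^{-1})$ for a functional $\cR_\rho$. It is coherent if it is also positively homogeneous. The set of laws of the members of a space $\mathcal X$ is denoted by $\cM(\mathcal X)$, and the set of laws on $[-a,a]$ by $\cM[a]$. For a law $\mu$ with finite mean, let
$$q_\mu(t):=-\inf\{y:\mu((-\infty,y])>t\},\qquad 0<t<1,$$
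be its Value at Risk. This function is nonincreasing, and $-q_\mu$ has law $\mu$ under Lebesgue measure. Integrals in which no measure appears are Lebesgue integrals, by default over $(0,1)$.

Let $\cD$ be the set of nonincreasing functions $f:(0,1)\to[0,\infty)$ with $\int f\le1$, modulo null sets, with the metric $d(f,h):=\int(|f-h|\wedge1)$. Every $f\in\cD$ satisfies $f(t)\le1/t$. By Helly's theorem and Fatou's lemma, $\cD$ is compact, and convergence in $\cD$ is a.e.\ convergence. In particular, $f\mapsto\int_s^1wf$ is continuous for $s>0$ and integrable $w$.

A \emph{penalty function} for $\rho$ is a map $\alpha:\cD\to\bR\cup\{\infty\}$ such that $\int f=1$ on $\dom\alpha:=\{\alpha<\infty\}$ and
\begin{equation}\label{rep}
\cR_\rho(\mu)=\sup_{f\in\dom\alpha}\Big\{\int q_\mu f-\alpha(f)\Big\}
\end{equation}
for $\mu\in\cM(L^\infty)$. By \cite[Section 4.5]{FS} and \cite{JST,Svindland}, every $\rho$ admits the minimal penalty function
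$$\alpha_{\min}(f):=\sup_{\mu\in\cM(L^\infty)}\Big\{\int q_\mu f-\cR_\rho(\mu)\Big\},$$
which takes only the values $0$ and $\infty$ if $\rho$ is coherent. Conversely, \eqref{rep} defines a law-invariant convex risk measure whenever $\alpha$ is bounded below and $\emptyset\ne\dom\alpha\subset\{\int f=1\}$.

We fix any penalty function $\alpha$ and use \eqref{rep} to define $\cR_\rho(\mu)\in(-\infty,\infty]$ for all laws with finite mean. By Lemma \ref{basic}(b), this gives the unique convex, law-invariant, lower semicontinuous extension of $\rho$ to $L^1$ from \cite{FilSvi}, which is also the one used in \cite{KSZ}. Chebyshev's inequality for monotone functions yields $\int q_\mu^-f\le\int q_\mu^-$ for $f\in\cD$, as well as
\begin{equation}\label{mean}
\cR_\rho(\mu)\ge\rho(0)-\int x\,\mu(dx).
\end{equation}

An \emph{admissible weight} is a continuous function $\psi:\bR\to[0,\infty)$ with
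$$\liminf_{|x|\to\infty}\psi(x)/|x|>0.$$
The set $\cM_1^\psi$ of laws that integrate $\psi$ carries the metric
$$d_\psi(\mu,\nu):=d_{\rm Proh}(\mu,\nu)+\Big|\int\psi\,d\mu-\int\psi\,d\nu\Big|,$$
where $d_{\rm Proh}$ is the Prohorov metric. The resulting $\psi$-weak topology is Polish \cite[Lemma 2.1]{KSZ17}. A set $\cN\subset\cM_1^\psi$ is \emph{uniformly $\psi$-integrating} if $\sup_{\nu\in\cN}\int_{\{\psi\ge M\}}\psi\,d\nu\to0$ as $M\to\infty$.

On $\bR^\bN$, let $\bP_\mu:=\mu^{\otimes\bN}$ and $\widehat\rho_n(x):=\cR_\rho(\frac1n\sum_{i=1}^n\delta_{x_i})$. As in \cite[Definitions 2.13 and 3.1]{KSZ}, we call $\cR_\rho$ \emph{$\psi$-robust at $\mu$ in $\cM\subset\cM_1^\psi$} if, given $\eps>0$ and a uniformly $\psi$-integrating set $\cN$ with $\mu\in\cN\subset\cM$, one can find $\delta>0$ and $n_0$ with
\begin{equation}\label{robust}
d_{\rm Proh}\big(\bP_\mu\circ\widehat\rho_n^{\,-1},\bP_\nu\circ\widehat\rho_n^{\,-1}\big)\le\eps
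\quad\text{whenever }\nu\in\cN,\ d_\psi(\mu,\nu)\le\delta,\ n\ge n_0.
\end{equation}
If this holds for all $\mu\in\cM$, then $\cR_\rho$ is \emph{$\psi$-robust on $\cM$}. We only consider sets $\cM\supset\cM(L^\infty)$. Proposition \ref{hampel} shows that robustness at $\mu$ then does not depend on $\cM$, and that \eqref{robust} even holds with $\cN=\cM_1^\psi$ and $n_0=1$. We therefore speak simply of $\psi$-robustness at $\mu$.

\begin{remark}
Linear growth on the side of the losses is necessary for robustness on $\cM(L^\infty)$; compare \cite[Proposition 2.14]{KSZ}. Indeed, if $x_k\to\infty$ and $\psi(-x_k)/x_k\to0$, then the laws $(1-x_k^{-1})\delta_0+x_k^{-1}\delta_{-x_k}$ form a uniformly $\psi$-integrating sequence with $\psi$-weak limit $\delta_0$. Their risk is at least $\rho(0)+1$ by \eqref{mean}, so that Lemma \ref{basic}(d) rules out \eqref{robust}. Thus admissibility is no restriction for even weights. We do not treat asymmetric weights that fail to grow linearly on the side of the gains.
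\end{remark}

A finite Young function is a convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(x)\to\infty$ as $x\to\infty$. It satisfies the \emph{$\Delta_2$-condition} if $\limsup_{x\to\infty}\Psi(2x)/\Psi(x)<\infty$. Its conjugate is $\Psi^*(y):=\sup_{x\ge0}(xy-\Psi(x))$, and its Orlicz heart $H^\Psi$ consists of all $X$ with $\bE[\Psi(c|X|)]<\infty$ for every $c>0$. By $\Psi$-robustness we mean $\Psi(|\cdot|)$-robustness.

We say that a finite Young function $\Psi$ is \emph{associated} with $\psi$ if it is strictly positive on $(0,\infty)$ and differs by a bounded function from the greatest convex minorant of $x\mapsto\psi(-x)$ on $[0,\infty)$. One choice is the greatest convex function that vanishes at $0$ and lies below $1+\psi(-x)$. A Young function $\Psi$ that is strictly positive on $(0,\infty)$ is associated with $\Psi(|\cdot|)$.

From now on, $\psi$ is an admissible weight and $\Psi$ is associated with it. By the usual formula for the convex minorant, there are a constant $C_0$ and, for each $x\ge0$, a finitely supported law $\pi_x$ on $[0,\infty)$ such that
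\begin{equation}\label{spread}
\Psi(x)\le\psi(-x)+C_0,\qquad\int y\,\pi_x(dy)=x,\qquad\int\psi(-y)\,\pi_x(dy)\le\Psi(x)+C_0.
\end{equation}

\subsection{Continuity properties of $\cR_\rho$}

The functional $\cR_\rho$ is lower semicontinuous on $\cM_1^\psi$. Its continuity is therefore governed by the upper envelope
$$\cR_\rho^\psi(\mu):=\lim_{\delta\da0}\,\sup\big\{\cR_\rho(\nu):\nu\in\cM_1^\psi,\ d_\psi(\mu,\nu)<\delta\big\}.$$
To compute it, we use the Orlicz norms of level $\delta>0$ of a function $f\ge0$,
$$N_\delta(f):=\sup\Big\{\int wf:\ w\ge0,\ \int\Psi(w)\le\delta\Big\}\in[0,\infty].$$
It suffices to take simple functions $w$ here. Clearly $N_\delta$ is sublinear and nondecreasing in $\delta$, and Jensen's inequality gives $N_\delta(\one_{(0,t)})=t\,\Psi^{-1}(\delta/t)$. For $f\in\cD$ and $0<s<1$ we have
\begin{equation}\label{Nbounds}
\Psi^{-1}(\delta/s)\int_0^sf\ \le\ N_\delta(f\one_{(0,s)})\ \le\ N_\delta(f)\ \le\ N_\delta(f\one_{(0,s)})+\Psi^{-1}(\delta)/s.
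\end{equation}

\begin{definition}
The \emph{relaxed penalty function} $\alpha^\Psi:\cD\to[-\infty,\infty]$ is the increasing limit
$$\alpha^\Psi(f):=\lim_{\delta\da0}\alpha_\delta(f),\qquad
\alpha_\delta(f):=\inf\big\{\alpha(h)-N_\delta(h):h\in\dom\alpha,\ d(h,f)<\delta\big\},$$
where $\inf\emptyset=\infty$. A law $\mu\in\cM_1^\psi$ is \emph{subcritical} if $\int\Psi(cx^-)\,\mu(dx)<\infty$ for some $c>1$.
\end{definition}

Equivalently, $\alpha^\Psi(f)$ is the least value of $\liminf_k(\alpha(f_k)-N_{\delta_k}(f_k))$ over all sequences $\delta_k\to0$ and $f_k\to f$ with $f_k\in\dom\alpha$. It is thus a lower $\Gamma$-limit in the sense of De Giorgi; see \cite{DalMaso}. We always have $\alpha^\Psi\le\alpha$. Compactly supported laws are subcritical, and under the $\Delta_2$-condition so are all laws in $\cM_1^\psi$.

\begin{theorem}\label{envelope}
For every $\mu\in\cM_1^\psi$,
\begin{equation}\label{env1}
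\cR_\rho^\psi(\mu)=\limsup_{s,\delta\da0}\ \sup_{f\in\dom\alpha}\Big\{\int_s^1q_\mu f+N_\delta(f\one_{(0,s)})-\alpha(f)\Big\},
\end{equation}
and $\cR_\rho$ is $\psi$-robust at $\mu$ if and only if $\cR_\rho^\psi(\mu)=\cR_\rho(\mu)<\infty$. If $\mu$ is subcritical, then
\begin{equation}\label{env2}
\cR_\rho^\psi(\mu)=\sup_{f\in\cD,\ \alpha^\Psi(f)<\infty}\Big\{\int q_\mu f-\alpha^\Psi(f)\Big\}.
\end{equation}
\end{theorem}

\subsection{Qualitative robustness}

We can now state our main result. It makes no assumption on the growth of $\Psi$ or on the finiteness of $\cR_\rho$.

\begin{theorem}\label{main}
The following conditions are equivalent.
\begin{enumerate}
\item $\cR_\rho$ is $\psi$-robust at every subcritical law.
\item $\cR_\rho$ is $\psi$-robust on $\cM(L^\infty)$.
\item $\alpha^\Psi\ge\alpha_{\min}$ on $\cD$.
\item $\cR_\rho$ is $\Psi$-robust on $\cM(H^\Psi)$.
\end{enumerate}
\end{theorem}

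For $\alpha=\alpha_{\min}$, condition (c) reads $\alpha^\Psi=\alpha$. The equivalence of (b) and (d) shows that only the convex minorant of the weight matters, although $\psi$ may generate a strictly finer topology than $\Psi$. The next theorem describes what finiteness of the risk functional means for a general weight.

\begin{theorem}\label{generic}
The following conditions are equivalent.
\begin{enumerate}
\item $\cR_\rho$ is finite on $\cM_1^\psi$.
\item $\cR_\rho$ is $\psi$-robust at every point of a dense $G_\delta$-subset of $\cM_1^\psi$.
\item $\cR_\rho$ is $\psi$-robust at some $\mu\in\cM_1^\psi$.
\item There are $\delta_0>0$ and $C<\infty$ with $N_{\delta_0}\le\alpha+C$ on $\dom\alpha$.
\end{enumerate}
\end{theorem}

So robustness on $\cM_1^\psi$ implies robustness on $\cM(L^\infty)$, which in turn implies finiteness on $\cM_1^\psi$. Each of the two converse implications characterizes the $\Delta_2$-condition.

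\begin{theorem}\label{delta2}
The following conditions on $\psi$ are equivalent, where $\rho$ ranges over the law-invariant convex risk measures on $L^\infty$.
\begin{enumerate}
\item $\Psi$ satisfies the $\Delta_2$-condition.
\item Whenever $\cR_\rho$ is finite on $\cM_1^\psi$, it is $\psi$-robust on $\cM_1^\psi$.
\item Whenever $\rho$ is coherent and $\cR_\rho$ is finite on $\cM_1^\psi$, it is $\psi$-robust on $\cM(L^\infty)$.
\item Whenever $\cR_\rho$ is $\psi$-robust on $\cM(L^\infty)$, it is $\psi$-robust on $\cM_1^\psi$.
\end{enumerate}
\end{theorem}

For Young weights, the last two theorems contain \cite[Theorems 2.15 and 2.16]{KSZ}. Condition (d) shows that subcriticality cannot be dropped from \eqref{env2} or from Theorem \ref{main}(a) for any $\Psi$ that violates the $\Delta_2$-condition. For coherent risk measures, on the other hand, the largest jump of $\cR_\rho$ occurs at $\delta_0$.

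\begin{corollary}\label{coherent}
Suppose that $\alpha=0$ on $F:=\dom\alpha$, so that $\rho$ is coherent, and let
$$\kappa:=\lim_{\lambda\da0}\,\sup_{f\in F}\,\frac1\lambda\int\Psi^*(\lambda f).$$
Then $\cR_\rho^\psi\le\cR_\rho+\kappa$ on $\cM_1^\psi$, with equality at $\delta_0$. Moreover, $\psi$-robustness at $\delta_0$ and $\psi$-robustness on $\cM_1^\psi$ are both equivalent to $\kappa=0$.
\end{corollary}

The equation $\kappa=0$ is And\^o's condition \cite{Ando}. Its use as a sufficient condition for $\Psi$-weak continuity is due to Delbaen \cite{Delbaen}.

\begin{example}[Adjusted Expected Shortfall]
Let $\avar_t$ be Average Value at Risk at level $t$, which corresponds to the density $f_t:=t^{-1}\one_{(0,t)}$. For a continuous function $\gamma:(0,1]\to[0,\infty)$, consider
$$\rho(X):=\sup_{0<t\le1}\big\{\avar_t(X)-\gamma(t)\big\};$$
see \cite{BMW}. We take $\alpha(f_t)=\gamma(t)$ and $\alpha=\infty$ elsewhere. The closure of $\dom\alpha$ contains one further point, namely $f=0$. Since $N_\delta(f_t)=\Psi^{-1}(\delta/t)$, formula \eqref{env2} becomes
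$$\cR_\rho^\psi(\mu)=\max\{\cR_\rho(\mu),c_\gamma\},\qquad c_\gamma:=\limsup_{t,\delta\da0}\big(\Psi^{-1}(\delta/t)-\gamma(t)\big).$$
Hence $\cR_\rho$ is finite on $\cM_1^\psi$ if and only if $c_\gamma<\infty$, and it is $\psi$-robust on $\cM(L^\infty)$ if and only if $c_\gamma=-\infty$. For $\psi(x)=e^{x^2}-1$ and $\gamma(t)=\sqrt{\log(1/t)}$ we get $c_\gamma=0$. In this case $\cR_\rho$ is $\psi$-robust at a subcritical law $\mu$ exactly when $\cR_\rho(\mu)\ge0$, so that adding cash to a position can destroy robustness. \hfill$\diamondsuit$
\end{example}

\subsection{Comparative robustness}

We say that $\rho$ has the \emph{Lebesgue property} if $\cR_\rho$ is weakly continuous on each $\cM[a]$. By Theorem \ref{envelope}, a risk measure without this property is not $\psi$-robust on $\cM(L^\infty)$ for any $\psi$. Such risk measures can therefore be left out of the comparison. Our criterion uses the gross-error model of robust statistics; see \cite{Huber}.

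\begin{definition}
A \emph{contamination} is a finitely supported measure $\tau$ on $(-\infty,-1]$ with total mass $|\tau|\le1$. For $a\ge1$, it is \emph{$a$-harmful} for $\rho$ if $|\tau|>1/a$ or if
$$\cR_\rho\big((1-|\tau|)\mu+\tau\big)>\cR_\rho(\mu)+1/a\qquad\text{for some }\mu\in\cM[a].$$
We write $\cH_a(\rho)$ for the set of $a$-harmful contaminations, and $\cH_a^+(\rho)$ for the set of measures that dominate, setwise, a finite convex combination of elements of $\cH_a(\rho)$.
\end{definition}

We also need the concave envelope of $\rho$ with respect to mixtures,
$$\rho^\sharp(X):=\sup\sum_i\bP[A_i]\,\cR_\rho\big(\bP[X\in\cdot\,|\,A_i]\big),\qquad X\in L^\infty,$$
where the supremum runs over all finite partitions of $\Omega$ into events of positive probability.

\begin{theorem}\label{compare}
Let $\rho_1$ and $\rho_2$ be law-invariant convex risk measures with the Lebesgue property. Then the following conditions are equivalent.
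\begin{enumerate}
\item For every admissible weight $\psi$, if $\cR_{\rho_2}$ is $\psi$-robust on $\cM(L^\infty)$, then so is $\cR_{\rho_1}$.
\item The same implication holds for all weights given by finite Young functions.
\item For every $a\ge1$ there is $b\ge1$ such that $b\tau\in\cH_b^+(\rho_2)$ for all $\tau\in\cH_a(\rho_1)$.
\end{enumerate}
If $\rho_1$ and $\rho_2$ are coherent, a further equivalent condition is:
\begin{enumerate}\setcounter{enumi}{3}
\item There is $C<\infty$ such that $\rho_1(X)\le C\rho_2^\sharp(X)$ for all $X\in L^\infty$ with $X\le0$.
\end{enumerate}
\end{theorem}

Condition (b) is the relation of \cite[Definition 2.17]{KSZ} without the restriction to $\Delta_2$-functions. It is finer than that relation. For instance, it distinguishes entropic risk measures with different parameters, none of which is robust for a $\Delta_2$-function.

\begin{example}[Distortion risk measures]
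Let $\rho_1,\rho_2$ come from continuous concave distortion functions $g_1,g_2$. For $X\le0$, the value $\rho_i(X)=\int_0^\infty g_i(\bP[-X>y])\,dy$ is concave in the law of $X$, and so $\rho_2^\sharp(X)=\rho_2(X)$. Thus (a) holds if and only if $g_1\le Cg_2$ for some $C$. This special case is closely related to the description of Lorentz spaces as unions of Orlicz spaces in \cite[Section 2]{MPT}. \hfill$\diamondsuit$
\end{example}

\begin{example}
In general, $\rho_2^\sharp$ cannot be replaced by $\rho_2$ in (d). For $1<p<\infty$, let
\begin{align*}
\rho_1(X)&:=\bE[-X]+\|(X-\bE[X])^-\|_p,\\
\rho_2(X)&:=\sup_{0<t\le1}\big\{(1-t^{1/p})\bE[-X]+t^{1/p}\avar_t(X)\big\}.
\end{align*}
Both are finite on $L^p$, and $\rho_i(-x\one_A)\ge1-x^{-p}$ if $\bP[A]=x^{-p}$. So each is $\Psi$-robust on $\cM(L^\infty)$ exactly when $x^p=O(\Psi(x))$ as $x\to\infty$, and (b) holds. But along the truncations of a law with $q_\mu(t)=t^{-1/p}$, the values of $\rho_2$ stay bounded while those of $\rho_1$ diverge. \hfill$\diamondsuit$
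\end{example}

\section{Some general results}\label{general}

\subsection{A pointwise Hampel-type theorem}

We will use \cite[Theorem 3.2]{KSZ}: if a real-valued functional is defined on a set $\cM\subset\cM_1^\psi$ that contains all empirical distributions, and is $\psi$-weakly continuous at $\mu\in\cM$, then it is $\psi$-robust at $\mu$ in $\cM$. The converse in \cite[Theorem 3.4]{KSZ} assumes finiteness and consistency near $\mu$, neither of which is available to us. The following version avoids both. For related statements see \cite{Mizera} and, concerning uniformity in $n$, \cite[Theorem 2.6]{KSZ17}.

\begin{proposition}\label{hampel}
Let $\cM(L^\infty)\subset\cM\subset\cM_1^\psi$ and $\mu\in\cM$. The following conditions are equivalent.
\begin{enumerate}
\item $\cR_\rho$ is $\psi$-robust at $\mu$ in $\cM$.
\item $\cR_\rho^\psi(\mu)=\cR_\rho(\mu)<\infty$.
\item For every $\eps>0$ there is $\delta>0$ such that \eqref{robust} holds with $\cN=\cM_1^\psi$ and $n_0=1$.
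\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b): Let $\nu_k\in\cM(L^\infty)$ converge $\psi$-weakly to $\mu$. By Lemma \ref{basic}(a), the set $\{\mu,\nu_1,\nu_2,\dots\}$ is uniformly $\psi$-integrating. Given $\eps<1/2$, the laws of $\widehat\rho_n$ under $\bP_{\nu_k}$ and $\bP_{\nu_l}$ thus have Prohorov distance at most $2\eps$ for all large $k,l,n$. Letting $n\to\infty$ and using Lemma \ref{basic}(d), we get $|\cR_\rho(\nu_k)-\cR_\rho(\nu_l)|\le2\eps$. So $\cR_\rho$ has a finite limit along every such sequence. Lemma \ref{basic}(c) provides one such sequence with limit $\cR_\rho(\mu)$ and, by a diagonal choice, another with limit $\cR_\rho^\psi(\mu)$. Interlacing them gives (b).

(b)$\Rightarrow$(c): By lower semicontinuity, $\cR_\rho$ is continuous at $\mu$ and finite near $\mu$. If (c) fails, then there are $\eps>0$, $\nu_k\to\mu$, and $n_k$ such that the laws of $\widehat\rho_{n_k}$ under $\bP_{\nu_k}$ and $\bP_\mu$ have distance greater than $\eps$. We may assume that $\cR_\rho(\nu_k)<\infty$, and that $n_k$ is constant or tends to infinity. The first case is impossible, because $\widehat\rho_n$ is Lipschitz on $\bR^n$ and $\nu_k^{\otimes n}\to\mu^{\otimes n}$ weakly. The second contradicts \cite[Theorem 3.2]{KSZ}, applied on $\cM_1^\psi\cap\{\cR_\rho<\infty\}$ with $\cN=\{\mu,\nu_1,\nu_2,\dots\}$.

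The implication (c)$\Rightarrow$(a) is immediate.
\end{proof}

\subsection{Weights adapted to a risk measure}

In this section, $\rho$ has the Lebesgue property. We will twice verify robustness on $\cM(L^\infty)$ in the following way. By Proposition \ref{hampel} and Lemma \ref{basic}(c), it is enough to prove that
\begin{equation}\label{usc}
\limsup_k\cR_\rho(\nu_k)\le\cR_\rho(\mu)\quad\text{whenever $\nu_k\to\mu$ $\psi$-weakly in $\cM(L^\infty)$.}
\end{equation}
For such a sequence, $\int_{\{|x|>a\}}(1+\psi)\,d\nu_k\to0$ as soon as $\supp\mu\subset(-a,a)$.

\begin{lemma}\label{harm}
$\cR_\rho$ is $\psi$-robust on $\cM(L^\infty)$ if and only if
$$\inf_{\tau\in\cH_a(\rho)}\int(1+\psi)\,d\tau>0\qquad\text{for every }a\ge1.$$
\end{lemma}

\begin{proof}
Suppose that $\tau_k\in\cH_a(\rho)$ and $\int(1+\psi)\,d\tau_k\to0$. For large $k$ there are $\mu_k\in\cM[a]$ such that $\nu_k:=(1-|\tau_k|)\mu_k+\tau_k$ satisfies $\cR_\rho(\nu_k)>\cR_\rho(\mu_k)+1/a$. Along a subsequence, $\mu_k$ and $\nu_k$ have a common $\psi$-weak limit in $\cM[a]$. At this limit $\cR_\rho$ is discontinuous, and hence not robust.

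Conversely, let all the infima be positive. Take $\nu_k\to\mu$ as in \eqref{usc} and $a\ge1$ with $\supp\mu\subset(-a,a)$. Move the mass that $\nu_k$ puts on $(a,\infty)$ to the point $a$. This does not decrease the risk, and the new law has the form $(1-|\tau_k|)\mu_k+\tau_k$. Here $\tau_k$ is the restriction of $\nu_k$ to $(-\infty,-a)$, and $\mu_k\in\cM[a]$ converges weakly to $\mu$. Since $\int(1+\psi)\,d\tau_k\to0$, for large $k$ the measure $\tau_k$ is a weak limit of contaminations that lie outside $\cH_a(\rho)$ and are carried by a common compact set. The Lebesgue property gives $\cR_\rho(\nu_k)\le\cR_\rho(\mu_k)+1/a$ and $\cR_\rho(\mu_k)\to\cR_\rho(\mu)$. Letting $a\to\infty$ proves \eqref{usc}.
\end{proof}

The next result is the main step in the comparison theorem. We build the weight on successive intervals, each time allowing for all laws that live on the preceding ones. The errors can then be summed although $\rho$ need not be subadditive.

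\begin{proposition}\label{glue}
Let $\mathcal T$ be a set of nonzero contaminations. Suppose that for every $b\ge1$ there is $\tau\in\mathcal T$ with $b\tau\notin\cH_b^+(\rho)$. Then there is an admissible weight $\psi$ such that $\cR_\rho$ is $\psi$-robust on $\cM(L^\infty)$ and $\inf_{\tau\in\mathcal T}\int(1+\psi)\,d\tau=0$.
\end{proposition}

\begin{proof}
A contamination $\tau$ with $b\tau\notin\cH_b^+(\rho)$ satisfies
\begin{equation}\label{small}
|\tau|\le1/b\qquad\text{and}\qquad\int|x|\,\tau(dx)\le1/b.
\end{equation}
Indeed, if the first inequality fails, then $b\tau\ge\tau\in\cH_b(\rho)$. If only the second fails, then $b\tau$ is a contamination, and it is $b$-harmful by \eqref{mean}, with $\mu=\delta_0$.

\emph{Step 1: construction.} We define numbers $1=m_0<m_1<\cdots$ and continuous functions $\phi_j\ge0$ with compact support by induction. At stage $j\ge1$, put
$$b_j:=2^j\Big(m_{j-1}+\sup_x\sum_{i<j}\phi_i(x)\Big),$$
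and choose $\tau_j\in\mathcal T$ with $b_j\tau_j\notin\cH_{b_j}^+(\rho)$. Let $S_j:=\supp\tau_j$, and take $m_j\ge m_{j-1}+1$ with $S_j\subset[-m_j+1,-1]$.

The finite measures in $\cH_{b_j}^+(\rho)$ that are carried by $S_j$ form a convex, upward closed subset of $\bR^{S_j}$. It contains $\delta_x$ for $x\in S_j$ and does not contain $b_j\tau_j$. Finite-dimensional separation gives a nonzero function $\ell:S_j\to\bR$ with $\int\ell\,d\sigma\ge b_j\int\ell\,d\tau_j$ for all $\sigma$ in this set. Upward closedness forces $\ell\ge0$. As $\tau_j$ charges every point of $S_j$, we may normalize $\ell$ so that
\begin{equation}\label{sep}
\int\ell\,d\tau_j=\frac1{b_j},\qquad\int\ell\,d\sigma\ge1\quad\text{for all $\sigma\in\cH_{b_j}(\rho)$ carried by $S_j$.}
\end{equation}
Extend $\ell$ to a nonnegative continuous function on $\bR$.

Let $K_j$ be the set of all measures $\sigma$ on $[-m_j,-1]$ with $|\sigma|\le1$ such that
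$$\cR_\rho\big((1-|\sigma|)\mu+\sigma\big)\ge\cR_\rho(\mu)+2/b_j\qquad\text{for some }\mu\in\cM[b_j].$$
It is weakly compact by the Lebesgue property. We claim that, for some $n$, the function $\ell_n:=\ell+n\dist(\cdot,S_j)$ satisfies $\int\ell_n\,d\sigma>1/2$ for all $\sigma\in K_j$. Otherwise there would be $\sigma_n\in K_j$ with $\int\ell_n\,d\sigma_n\le1/2$. A cluster point $\sigma\in K_j$ would be carried by $S_j$ and satisfy $\int\ell\,d\sigma\le1/2$, contrary to \eqref{sep}. With this $n$, let $\phi_j:=\ell_n\chi_j$, where $\chi_j:\bR\to[0,1]$ is continuous, equals $1$ on $[-m_j,-m_{j-1}]$, and vanishes outside $(-m_j-1,-m_{j-1}+1)$.

The sum $\psi(x):=|x|+\sum_j\phi_j(x)$ is locally finite, and so $\psi$ is admissible. For $i>j$, the function $\phi_i$ vanishes on $S_j$. Hence \eqref{small} and \eqref{sep} give
$$\int(1+\psi)\,d\tau_j\le\frac1{b_j}\Big(3+\sup_x\sum_{i<j}\phi_i(x)\Big)\le3\cdot2^{-j}.$$

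\emph{Step 2: robustness.} Let $\nu_k\to\mu$ be as in \eqref{usc}, and fix $J$ with $\supp\mu\subset(-m_J,m_J)$. For large $k$,
$$\nu_k([-m_J,\infty))\ge\frac12\qquad\text{and}\qquad\int_{(-\infty,-m_J)}\psi\,d\nu_k\le\frac14.$$
Let $\nu_k'$ arise from $\nu_k$ by moving the mass on $(m_J,\infty)$ to $m_J$. For $j\ge J$, let $\nu_{k,j}$ be $\nu_k'$ conditioned on $[-m_j,m_J]$. For $j>J$ we have
$$\nu_{k,j}=(1-|\sigma|)\nu_{k,j-1}+\sigma,\qquad\sigma:=\frac{\nu_k(\,\cdot\cap[-m_j,-m_{j-1}))}{\nu_k([-m_j,\infty))}.$$
Here $\chi_j=1$ on $\supp\sigma$ and $\int\phi_j\,d\sigma\le\int\psi\,d\sigma\le1/2$, so that $\sigma\notin K_j$. Since $\nu_{k,j-1}\in\cM[b_j]$, it follows that $\cR_\rho(\nu_{k,j})<\cR_\rho(\nu_{k,j-1})+2^{1-j}$. Moreover, $\nu_{k,j}=\nu_k'$ for large $j$. Summation yields
$$\cR_\rho(\nu_k)\le\cR_\rho(\nu_k')\le\cR_\rho(\nu_{k,J})+2^{1-J}.$$
By the Lebesgue property, $\cR_\rho(\nu_{k,J})\to\cR_\rho(\mu)$ as $k\to\infty$. Letting $J\to\infty$ proves \eqref{usc}.
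\end{proof}

\section{Proofs of the results from Section \ref{results}}\label{proofs}

\begin{proof}[Proof of Theorem \ref{envelope}]
The assertion on robustness is part of Proposition \ref{hampel}. Write $q:=q_\mu$, let $A(s,\delta)$ be the inner supremum in \eqref{env1}, and let $S$ be the right-hand side of \eqref{env2}. For $\theta\ge1$ put
$$e_\theta(r):=r+\int_0^r\Psi(\theta q^+).$$
By \eqref{spread}, $e_1(r)\to0$ as $r\da0$.

\emph{Step 1: the inequality $\ge$ in \eqref{env1}.} Take $s_k,\delta_k\to0$, $f_k\in\dom\alpha$, and simple functions $w_k\ge0$ with $\int\Psi(w_k)\le\delta_k$. Let $U$ be uniform on $(0,1)$. Let $L_k$ be equal to $q(U)$ on $\{U\ge s_k\}$, and let it have the conditional law $\pi_{w_k(U)}$ given $U$ on $\{U<s_k\}$. The law $\nu_k$ of $-L_k$ tends to $\mu$ in total variation, and \eqref{spread} gives
$$0\le\int\psi\,d\nu_k-\int_{s_k}^1\psi(-q)\le\delta_k+C_0s_k.$$
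So $\nu_k\to\mu$ $\psi$-weakly. By the Hardy--Littlewood inequality,
$$\cR_\rho(\nu_k)\ge\bE[L_kf_k(U)]-\alpha(f_k)=\int_{s_k}^1qf_k+\int_0^{s_k}w_kf_k-\alpha(f_k).$$
The sequences can be chosen so that the last expression tends to $\limsup_{s,\delta\da0}A(s,\delta)$.

\emph{Step 2: the inequality $\le$ in \eqref{env1}.} Let $\nu_k\to\mu$ $\psi$-weakly, and fix $s$. By Lemma \ref{basic}(a), $\int_0^s\Psi(q_{\nu_k}^+)\le e_1(s)$ for large $k$. Splitting the integral in \eqref{rep} at $s$ gives
$$\cR_\rho(\nu_k)\le A(s,e_1(s))+\|q_{\nu_k}-q\|_1/s.$$
Hence $\cR_\rho^\psi(\mu)\le A(s,e_1(s))$ for every $s$, and we let $s\da0$.

\emph{Step 3: $\cR_\rho^\psi(\mu)\ge S$ for every $\mu\in\cM_1^\psi$.} Suppose that $\alpha^\Psi(f)<\infty$. Choose $\delta_k\to0$ and $f_k\in\dom\alpha$ with $f_k\to f$ and $\alpha(f_k)-N_{\delta_k}(f_k)\to\alpha^\Psi(f)$. For fixed $s$, the last inequality in \eqref{Nbounds} yields
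$$\liminf_kA(s,\delta_k)\ge\int_s^1qf-\alpha^\Psi(f).$$
Now let $s\da0$ and use \eqref{env1}.

\emph{Step 4: if $S<\infty$, then there are $\delta_0>0$ and $C<\infty$ with}
\begin{equation}\label{coercive}
N_{\delta_0}(h)\le\alpha(h)+C\qquad\text{for all }h\in\dom\alpha.
\end{equation}
Indeed, since $\int qf\ge-\int q^-$ on $\cD$, there is $C$ with $\alpha^\Psi>-C$ on $\cD$. For each $f\in\cD$ choose $\delta(f)>0$ with $\alpha_{\delta(f)}(f)>-C$. Finitely many of the open balls with center $f$ and radius $\delta(f)$ cover $\cD$. The smallest of their radii serves as $\delta_0$.

\emph{Step 5: $\cR_\rho^\psi(\mu)\le S$ for subcritical $\mu$.} We may assume $S<\infty$, so that \eqref{coercive} holds. By \eqref{env1} and compactness, there are $s_k,\delta_k\to0$ and $f_k\in\dom\alpha$ with $f_k\to f\in\cD$ and
$$v_k:=\int_{s_k}^1qf_k+N_{\delta_k}(f_k\one_{(0,s_k)})-\alpha(f_k)\longrightarrow\cR_\rho^\psi(\mu)>-\infty.$$
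Fix $r\in(0,1)$ and $\theta\ge1$ with $e_\theta(r)<\infty$, and let $k$ be so large that $s_k,\delta_k<r$. Given a test function for $N_{\delta_k}$ on $(0,s_k)$, extend it by $\theta q^+$ on $[s_k,r)$ and by zero on $[r,1)$. The result is a test function for $N_{e_\theta(r)}$. Therefore
\begin{equation}\label{key}
v_k+(\theta-1)\int_{s_k}^rq^+f_k\le\int_r^1qf_k+N_{e_\theta(r)}(f_k)-\alpha(f_k).
\end{equation}
Since $\mu$ is subcritical, there are $\theta>1$ and $r$ with $e_\theta(r)\le\delta_0$. For this choice, the right-hand side of \eqref{key} is at most $\|q\|_1/r+C$. Fatou's lemma gives $\int_0^rq^+f<\infty$, and so $qf$ is integrable.

Next we use \eqref{key} with $\theta=1$ and arbitrary $r$. As $d(f_k,f)<e_1(r)$ for large $k$, we obtain
$$\cR_\rho^\psi(\mu)\le\int_r^1qf-\alpha_{e_1(r)}(f).$$
Because $qf$ is integrable, we can let $r\da0$. This shows that $\alpha^\Psi(f)<\infty$ and $\cR_\rho^\psi(\mu)\le\int qf-\alpha^\Psi(f)\le S$.
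\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
(a)$\Rightarrow$(b): The continuity points of a real-valued lower semicontinuous function on a Polish space form a dense $G_\delta$-set. Now apply Proposition \ref{hampel}. The implication (b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(d): We have $\cR_\rho^\psi(\mu)<\infty$. Steps 3 and 4 of the preceding proof, which do not use subcriticality, give \eqref{coercive}.

(d)$\Rightarrow$(a): For $\mu\in\cM_1^\psi$ choose $s$ with $\int_0^s\Psi(q_\mu^+)\le\delta_0$. Then $\cR_\rho(\mu)\le C+\|q_\mu\|_1/s$ by \eqref{rep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (a) implies (b). Under (b), Theorem \ref{envelope} gives $\alpha^\Psi(f)\ge\int q_\mu f-\cR_\rho(\mu)$ for all $f\in\cD$ and $\mu\in\cM(L^\infty)$, which is (c).

Assume (c). Since \eqref{rep} also holds with $\alpha_{\min}$, formula \eqref{env2} shows that $\cR_\rho^\psi=\cR_\rho$ at all subcritical laws. In particular, $\cR_\rho$ is $\psi$-robust at every compactly supported law, and hence finite on $\cM_1^\psi$ by Theorem \ref{generic}. Theorem \ref{envelope} now gives (a).

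Finally, apply the equivalence of (a), (b), and (c) to the weight $\Psi(|\cdot|)$. Condition (c) stays the same, and $\cM(H^\Psi)$ contains $\cM(L^\infty)$ and consists of subcritical laws. Thus (c) and (d) are equivalent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coherent}]
We first show that
\begin{equation}\label{kappa}
\kappa=\lim_{\delta\da0}\,\sup_{f\in F}N_\delta(f).
\end{equation}
Young's inequality gives $N_\delta(f)\le\lambda^{-1}(\delta+\int\Psi^*(\lambda f))$, which proves $\ge$. For the converse, suppose that $N_\delta\le K$ on $F$, where $0<K<\infty$. If $w\ge0$ is bounded, then $w/(1+\delta^{-1}\int\Psi(w))$ is a test function for $N_\delta$ by convexity. Hence
\begin{equation}\label{affine}
\int wf\le K\Big(1+\frac1\delta\int\Psi(w)\Big),\qquad f\in F.
\end{equation}
With $\lambda:=\delta/K$, this reads $\int(\lambda wf-\Psi(w))\le\lambda K$. Taking the supremum over $w$ yields $\lambda^{-1}\int\Psi^*(\lambda f)\le K$. The left-hand side is nondecreasing in $\lambda$, and so $\kappa\le K$. This proves \eqref{kappa}.

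The identity $\cR_\rho^\psi(\delta_0)=\kappa$ follows from \eqref{env1}, \eqref{Nbounds}, and \eqref{kappa}. Now let $\kappa<\infty$. Then $\cR_\rho$ is finite on $\cM_1^\psi$ by Theorem \ref{generic}, and $\sup_{f\in F}\int_0^sf\to0$ as $s\da0$ by \eqref{Nbounds}. For $s\le1/2$ and $f\in F$,
$$\int_s^1q_\mu f\le\cR_\rho(\mu)+q_\mu^-(1/2)\int_0^sf.$$
Inserting this into \eqref{env1} gives $\cR_\rho^\psi(\mu)\le\cR_\rho(\mu)+\kappa$. The last assertion follows from Theorem \ref{envelope}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{delta2}]
(a)$\Rightarrow$(b): All laws in $\cM_1^\psi$ are subcritical, so it suffices to verify Theorem \ref{main}(c) for $\alpha=\alpha_{\min}$. By Theorem \ref{generic}, we have \eqref{coercive}. Given $\eps\in(0,1)$, choose $x_0>0$ with $\Psi(x_0/\eps)\le\delta_0/2$. The $\Delta_2$-condition implies that $K:=\sup_{x\ge x_0}\Psi(x/\eps)/\Psi(x)$ is finite. If $\int\Psi(w)\le\delta\le\delta_0/(2K)$, then $\int\Psi(w/\eps)\le\delta_0$. So $N_\delta\le\eps N_{\delta_0}\le\eps(\alpha+C)$ for such $\delta$.

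Now suppose that $f_k\to f$, $\delta_k\to0$, and $\alpha(f_k)-N_{\delta_k}(f_k)\to\alpha^\Psi(f)<\infty$. Then
$$(1-\eps)\limsup_k\alpha(f_k)-\eps C\le\alpha^\Psi(f)$$
for every $\eps$. Thus $\alpha(f_k)$ is bounded and $\limsup_k\alpha(f_k)\le\alpha^\Psi(f)$. By \eqref{coercive} and \eqref{Nbounds}, $\sup_k\int_0^sf_k\to0$ as $s\da0$, and so $f_k\to f$ in $L^1$. Since $\alpha_{\min}$ is lower semicontinuous in $L^1$, we conclude that $\alpha_{\min}(f)\le\alpha^\Psi(f)$.

Condition (b) implies (c) and, by Theorem \ref{generic}, also (d). For the rest of the proof we suppose that (a) fails, and we disprove (c) and (d).

For every $\eta>0$ we have $\limsup_{x\to\infty}\Psi((1+\eta)x)/\Psi(x)=\infty$, since otherwise iteration would give (a). We can thus choose $x_1<x_2<\cdots$ such that $x_k\ge2^k$, $\Psi(x_k)\ge1$, and
$$\supp\pi_{x_j}\subset[0,x_k/4]\quad\text{for }j<k,\qquad\Psi\big((1+2^{-k})x_k\big)\ge5^k\Psi(x_k).$$
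Put $t_k:=5^{-k}/\Psi(x_k)$ and $h_k:=(t_kx_k)^{-1}\one_{(0,t_k)}$. Then $\int h_k=1/x_k\le2^{-k}$ and $N_\delta(h_k)=\Psi^{-1}(\delta/t_k)/x_k$. In particular,
\begin{equation}\label{hk}
N_1(h_k)\le1+2^{-k},\qquad N_{5^{-k}}(h_k)=1,\qquad\lim_{\delta\da0}N_\delta(h_k)=0.
\end{equation}

\emph{Failure of} (c). Consider the coherent risk measure with $F=\{h_k+1-1/x_k:k\in\bN\}$. On $F$ we have $N_1\le2+\Psi^{-1}(1)$, so that $\cR_\rho$ is finite on $\cM_1^\psi$ by Theorem \ref{generic}. But $\kappa\ge1$ by \eqref{kappa} and \eqref{hk}, and Corollary \ref{coherent} excludes robustness on $\cM(L^\infty)$.

\emph{Failure of} (d). Choose disjoint events $A_k$ with $\bP[A_k]=t_k$. Let $L_k$ vanish outside $A_k$ and have the conditional law $\pi_{x_k}$ on $A_k$. Put $L:=\sum_{j\ge1}L_{2j}$, and let $\mu$ and $\nu_n$ be the laws of $-L$ and $-L-L_{2n+1}$. By \eqref{spread}, $\bE[\psi(-L_k)\one_{A_k}]\le5^{-k}+C_0t_k$. Hence $\mu\in\cM_1^\psi$, and $\nu_n\to\mu$ $\psi$-weakly. We claim that
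\begin{equation}\label{blocks}
\int q_\mu h_{2n}\ge1,\qquad\int q_{\nu_n}h_{2n+1}\ge1,\qquad\int q_\mu h_{2n+1}\le\frac12.
\end{equation}
The first two inequalities follow from the Hardy--Littlewood inequality and $\bE[L_k]=t_kx_k$. For the third, let $k=2n+1$. Then $L\le x_k/4+\sum_{j>k}L_j$. Also $t_jx_j\le5^{k-j}t_kx_k$ for $j>k$, because $x/\Psi(x)$ is nonincreasing. Therefore $\int_0^{t_k}q_\mu\le t_kx_k/4+\sum_{j>k}t_jx_j\le t_kx_k/2$, as claimed.

For $n\ge1$ let
$$f_n:=h_2+h_4+\dots+h_{2n}+h_{2n+1}+c_n,$$
where the constant $c_n\in[0,1]$ is chosen so that $\int f_n=1$. These functions are bounded, nonconstant, and distinct. Set $\alpha(\one):=0$ for the constant density $\one$, set $\alpha(f_n):=\int q_\mu f_n-\bE[L]\ge0$, and let $\alpha=\infty$ elsewhere. Define $\rho$ by \eqref{rep}. Then $\cR_\rho(\mu)=\bE[L]$. Since $q_{\nu_n}\ge q_\mu$, we get from \eqref{blocks} that
$$\cR_\rho(\nu_n)\ge\bE[L]+\int(q_{\nu_n}-q_\mu)h_{2n+1}\ge\cR_\rho(\mu)+\frac12.$$
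So $\cR_\rho$ is not $\psi$-robust at $\mu$.

On the other hand, for $\delta\le1$ and $n\ge J$, \eqref{hk} and \eqref{blocks} give
$$\alpha(f_n)-N_\delta(f_n)\ge\sum_{j=1}^J\big(1-N_\delta(h_{2j})\big)-3-\Psi^{-1}(1)-\bE[L].$$
The sum tends to $J$ as $\delta\da0$, and $J$ is arbitrary. Thus the left-hand side tends to infinity when $n\to\infty$ and $\delta\da0$ jointly. Since $N_\delta(f)\to0$ for each fixed $f\in\dom\alpha$, it follows that $\alpha^\Psi=\alpha\ge\alpha_{\min}$. By Theorem \ref{main}, $\cR_\rho$ is $\psi$-robust on $\cM(L^\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}]
Conditions (a) and (b) are equivalent, because Young weights are admissible and Theorem \ref{main}(c) depends on $\psi$ only through $\Psi$.

(c)$\Rightarrow$(a): With $a$ and $b$ as in (c),
$$\inf_{\tau\in\cH_a(\rho_1)}\int(1+\psi)\,d\tau\ge\frac1b\inf_{\sigma\in\cH_b(\rho_2)}\int(1+\psi)\,d\sigma.$$
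Now apply Lemma \ref{harm} to both risk measures.

(a)$\Rightarrow$(c): Suppose that (c) fails for some $a$, and apply Proposition \ref{glue} to $\rho_2$ and $\mathcal T=\cH_a(\rho_1)$. For the resulting weight, $\cR_{\rho_2}$ is robust on $\cM(L^\infty)$, whereas $\cR_{\rho_1}$ is not, by Lemma \ref{harm}.

From now on, let $\rho_1$ and $\rho_2$ be coherent.

(c)$\Rightarrow$(d): Take $b$ from (c) for $a=1$. For a contamination $\sigma$, write $\bar\sigma:=(1-|\sigma|)\delta_0+\sigma$. We first show that
\begin{equation}\label{lower}
\cR_{\rho_2}(\bar\sigma)\ge\frac1{b(1+b)}\qquad\text{for }\sigma\in\cH_b(\rho_2).
\end{equation}
If $|\sigma|>1/b$, this follows from \eqref{mean}. Otherwise, let $\mu\in\cM[b]$ be as in the definition of harmfulness, and take independent $Y$ and $Z$ with laws $\bar\sigma$ and $\mu$. Then $Z\one_{\{Y=0\}}+Y$ has the law $(1-|\sigma|)\mu+\sigma$, and it is at least $Z+(1+b)Y$. Monotonicity and sublinearity give $1/b<(1+b)\rho_2(Y)$, which proves \eqref{lower}.

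Both sides of the inequality in (d) are positively homogeneous and Lipschitz on $L^\infty$. So we may assume that $X\le0$ is simple and $\rho_1(X)=3$. Let $\tau$ be the restriction of the law of $X$ to $(-\infty,-1]$. Then $\cR_{\rho_1}(\bar\tau)\ge2$, and hence $\tau\in\cH_1(\rho_1)$. By (c), $b\tau\ge\sum_ip_i\sigma_i$ for finitely many $\sigma_i\in\cH_b(\rho_2)$ and $p_i>0$ with $\sum_ip_i=1$.

As the probability space is atomless, there are disjoint events $B_i$ with $\bP[B_i\cap\{X\in\cdot\}]=p_i\sigma_i/b$. They can be enlarged to disjoint events $A_i\supset B_i$ with $\bP[A_i]=p_i/b$. Given $A_i$, the variable $X\one_{B_i}\ge X$ has the law $\bar\sigma_i$. Complete the $A_i$ to a partition; the additional cell contributes a nonnegative term. By \eqref{lower},
$$\rho_2^\sharp(X)\ge\sum_i\frac{p_i}b\,\cR_{\rho_2}(\bar\sigma_i)\ge\frac1{b^2(1+b)}.$$
Thus (d) holds with $C=3b^2(1+b)$.

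(d)$\Rightarrow$(a): Represent $\rho_i$ by a set $F_i$ as in Corollary \ref{coherent}, and let $\cR_{\rho_2}$ be $\psi$-robust on $\cM(L^\infty)$. Given $\eps>0$, \eqref{kappa} and \eqref{affine} provide $\delta>0$ with
$$\rho_2(X)\le\eps\Big(1+\frac1\delta\,\bE[\Psi(-X)]\Big)\qquad\text{for bounded }X\le0.$$
The right-hand side is affine in the law of $X$, so the same bound holds for $\rho_2^\sharp$. Hence $\rho_1(X)\le2C\eps$ whenever $X\le0$ is bounded and $\bE[\Psi(-X)]\le\delta$. The Hardy--Littlewood inequality gives $N_\delta\le2C\eps$ on $F_1$. Since $\eps$ was arbitrary, \eqref{kappa} and Corollary \ref{coherent} show that $\cR_{\rho_1}$ is $\psi$-robust on $\cM(L^\infty)$.
\end{proof}

\appendix
\section{Auxiliary results on risk functionals}

\begin{lemma}\label{basic}
Let $\cR_\rho$ be defined by \eqref{rep} on the laws with finite mean.
\begin{enumerate}
\item If $\nu_k\to\mu$ $\psi$-weakly, then $\{\mu,\nu_1,\nu_2,\dots\}$ is uniformly $\psi$-integrating. Moreover, $q_{\nu_k}\to q_\mu$ and $\Psi(q_{\nu_k}^+)\to\Psi(q_\mu^+)$, both a.e.\ and in $L^1$.
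\item If $q_{\nu_k}\to q_\mu$ a.e.\ and in $L^1$, then $\liminf_k\cR_\rho(\nu_k)\ge\cR_\rho(\mu)$. In particular, $\cR_\rho$ is lower semicontinuous on $\cM_1^\psi$.
\item Every $\mu\in\cM_1^\psi$ is the $\psi$-weak limit of laws $\mu_m\in\cM(L^\infty)$ with $\cR_\rho(\mu_m)\to\cR_\rho(\mu)$.
\item If $\mu\in\cM(L^\infty)$, then $\widehat\rho_n\to\cR_\rho(\mu)$ $\bP_\mu$-a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Weak convergence gives $q_{\nu_k}\to q_\mu$ a.e. By Scheff\'e's lemma, $\psi(-q_{\nu_k})\to\psi(-q_\mu)$ in $L^1$, and so these functions are uniformly integrable. The remaining claims follow from Vitali's theorem, because $|x|+\Psi(x^+)$ is bounded by a multiple of $1+\psi(-x)$.

(b) Fix $f\in\dom\alpha$. On $(1/2,1)$ we have $f\le2$, and so the integrals of $q_{\nu_k}f$ over this interval converge. On $(0,1/2)$ we have $q_{\nu_k}\ge-2\sup_l\|q_{\nu_l}\|_1$, and Fatou's lemma applies. Thus $\liminf_k\int q_{\nu_k}f\ge\int q_\mu f$. Subtract $\alpha(f)$ and take the supremum over $f$.

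(c) Let $-L$ have law $\mu$, and choose $c\in\bR$ with $s:=\bP[L>c]>0$. For $m>|c|$, let $L_m$ and $L_m'$ arise from $L$ by replacing its value with $c$ on $\{|L|>m\}$ and on $\{L<-m\}$, respectively. The laws $\mu_m$ of $-L_m$ converge $\psi$-weakly to $\mu$. We have $L_m\le L_m'$ and $L\le L_m'$, and the nonincreasing rearrangements of $L$ and $L_m'$ agree on $(0,s)$. Hence
$$\cR_\rho(\mu_m)\le\cR_\rho(\mu)+\bE[L_m'-L]/s.$$
The last term tends to zero, and (b) gives the claim.

(d) Almost surely, the empirical distributions $\widehat m_n$ are carried by $\supp\mu$ and converge weakly to $\mu$. So $q_n:=q_{\widehat m_n}$ satisfies $q_n\le q_\mu(0+)$ and converges to $q_\mu$ a.e.\ and in $L^1$. For $f\in\cD$ and $0<s<1$,
$$\int(q_n-q_\mu)f\le q_\mu(0+)-q_\mu(s)+\|q_n-q_\mu\|_1/s.$$
Letting $n\to\infty$ and then $s\da0$ gives $\limsup_n\widehat\rho_n\le\cR_\rho(\mu)$. The reverse inequality follows from (b).
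\end{proof}

\end{document}
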